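# ONE-PASS WAVELET ESTIMATION WITH MULTIPLE SAMPLING RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded signal is available at $n$ timepoints in sub-Gaussian noise, with known bounds for both. A sampler moves forward in time and cannot return to a point it has skipped. We construct a dual-rate sampler of this kind, using the rates $v$ and $n$. Suppose the signal has a prescribed Hölder regularity $s$ on a proportion $\rho$ of sufficiently long blocks, and an unknown regularity $t\in(0,s)$ on the others. Then the risk is $O\{v^{-2s/(2s+1)}+(1-\rho)n^{-2t/(2t+1)}\}$, without logarithmic factors, and the expected sample size is at most $\{1+o(1)\}\rho v+(1-\rho)n$. This corrects and strengthens a theorem of Hall, Kerkyacharian and Picard. A multi-rate version satisfies an oracle inequality for every bounded signal. For normal errors and a fixed budget of order $n^\xi$, $0<\xi<1$, the best factor within which a one-pass sampler can match an ideal choice of partition and rates is of exact order $\log^2 n$.

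**Key words and phrases:** Adaptive sampling, Hölder space, minimax, multiwavelet, online estimation, oracle inequality, rate switching, sequential test.

## 1. Introduction

A recorder can economise by sampling slowly until the signal becomes complicated. The difficulty is that it must recognise the complication from the few data it has chosen to take. It must also do so promptly, because a value that was not recorded is lost.

Hall and Penev (2004) proposed online rules which change the rate when empirical wavelet coefficients cross a threshold, and analysed them for a fixed signal. Hall, Kerkyacharian and Picard (2004), henceforth HKP, sought guarantees uniform over Hölder classes. Their rule samples a block slowly and, if a large coefficient appears, samples the same block again quickly. Their Theorem 1 asserts, for $1/2<t<s$ and up to logarithmic factors, a risk bound that combines the slow-grid rate for regularity $s$ with the fast-grid rate for regularity $t$. An online variant is discussed there without proof. We show in Section 3.1 that the theorem needs correction, since roughness may consist of many coefficients, none of them large. For some $s$ and $t$, no rule that waits for a warning from the slow grid can succeed.

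Other work on adaptive design allows the experimenter to return to any part of the domain. Castro, Willett and Nowak (2005) showed that this does not improve minimax rates over a homogeneous Hölder class, although it helps for multivariate piecewise constant functions. Bull (2013) obtained improved local rates with wavelets under a detectability condition, by which roughness at fine scales is visible at coarser ones. Panknin, Müller and Nakajima (2021) derived the asymptotically optimal sampling density for a fixed smooth function. We do not know of a uniform guarantee of the present type for a sampler that cannot go back.

Our device is to insert bursts of fast sampling at random times. Most bursts stop almost at once, and they continue only while the data contradict a forecast of the signal. With it we obtain three results, for bounded signals and sub-Gaussian errors.

First, a one-pass dual-rate rule attains the optimal convergence rate for all $0<t<s$, given $s$ and the Hölder constant. It loses no logarithm and needs no detectability condition. Secondly, if each observation has a price, a one-pass multi-rate rule comes within a constant factor of an oracle which chooses sampling rates and local bandwidths, subject to keeping each choice for about $\log n$ bandwidths. No smoothness is assumed. Thirdly, if the number of observations is fixed in advance, a one-pass rule comes within a factor $\log^2n$ of an oracle free of that restriction. This factor cannot be improved for normal errors and budgets of order $n^\xi$, $0<\xi<1$.

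Several ingredients are borrowed. Comparison with an ideal risk follows Donoho and Johnstone (1994), and the penalised tree estimator follows Donoho (1997). Removing logarithms by grouping is the idea of block thresholding (Hall, Kerkyacharian and Picard (1998), Cai (1999)). The bursts are related to the test of Page (1954) and its data-efficient form in Banerjee and Veeravalli (2013). Mixing many short probes with a few long ones is familiar from the search for a biased coin; see Jamieson, Haas and Recht (2016). Baby and Wang (2019) restart a forecaster on wavelet evidence, in a setting where every point is observed.

## 2. Models and Methodology

### 2.1. Data and sampling schemes

Let $n=2^L$ with $L\ge1$, and let $Y_i=g(i/n)+\epsilon_i$ for $1\le i\le n$. We assume throughout that

$$
|g|\le1,\quad\text{the }\epsilon_i\text{ are independent},\quad Ee^{u\epsilon_i}\le e^{u^2/2}\ \text{ for all real }u. \tag{2.1}
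$$

Other known bounds reduce to these by scaling. A *scheme* reads some of the $Y_i$ sequentially, possibly using auxiliary randomisation, and returns an estimate. It is *one-pass* if it reads in increasing order of $i$. The number of points read is $\hat N$. Our final estimates are always truncated to $[-1,1]$ at the grid points.

We write $J=(x,y]$ for an interval of integers, and also for the corresponding time interval $(x/n,y/n]$. Put $|J|=y-x$, and let $\|f\|_J^2$ be the sum of the squared values of $f$ at the points of $J$. The subscript is omitted when the domain is clear. Unless stated otherwise, risk means $n^{-1}E\|\hat g-g\|^2$.

Fix $\gamma>0$ and a power of two, $r$. "Polynomial" always means polynomial of degree less than $r$. For $0<s\le r$, call $g$ *$s$-regular* on a time interval if, on each subinterval of duration $w$, it is uniformly within $\gamma w^s$ of a polynomial. For $s<r$ and suitable $\gamma$, this covers any ball of the space $\Lambda^s=B_{s\infty\infty}$ used by HKP, by Whitney's theorem (DeVore and Lorentz (1993)).

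### 2.2. Wavelet estimators and bursts

Let $P_K$ be the orthogonal projection onto polynomials on the points of $K$. By equivalence of norms and convergence of Riemann sums, there is $c_r\ge1$ such that every polynomial $q$ satisfies

$$
q^2\le c_r|K|^{-1}\|q\|_K^2 \tag{2.2}
$$

on $K$. If $|K|\ge r$, the bound holds at all real points within distance $|K|$ of $K$.

Measure time from a chosen origin. A *tile* is an interval $(i2^j,(i+1)2^j]$ with integers $i,j\ge0$, and a *tiling* of $J$ is a partition of $J$ into tiles. Every interval has a tiling with at most $2L$ tiles. If $\ell$ is a power of two, it has one with at most $|J|/\ell+2L$ tiles, each of length at most $\ell$.

For a tiling $\mathcal R$, let $P_{\mathcal R}$ act as $P_K$ on each $K\in\mathcal R$. This is a tree-truncated expansion in the discrete form of the multiwavelets of Alpert (1993), which are Haar wavelets when $r=1$. Put $\kappa=16(r+9)$ and $\Gamma=12c_r\kappa$. On an interval that has been read completely, the *pruned estimator* is $P_{\mathcal R}Y$, where $\mathcal R$ minimises $\|Y-P_{\mathcal R}Y\|^2+\kappa|\mathcal R|$.

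Let $\sigma(x)$ be the number of ones in the binary expansion of $x$. For a tile $K=(x,y]$ put $\nu(K)=1+\sigma(x)-\sigma(y)\ge0$. This is the number of carries made on adding $|K|$ to $x$. The sum telescopes, so every tiling of an interval satisfies

$$
\Big|\sum_{K\in\mathcal R}\nu(K)-|\mathcal R|\Big|\le L. \tag{2.3}
$$

A *forecast with $d$ pieces* is a function $f$ with $f^2\le c_r$ that is polynomial on each tile of a tiling with at most $d$ tiles. Given $f$, define

$$
\chi(K)=\min\{\|P_K(Y-f)\|^2,\Gamma\}-\kappa\nu(K),\qquad
F(x,y)=\max_{\mathcal R}\sum_{K\in\mathcal R}\chi(K),
$$

the maximum being over tilings of $(x,y]$, with $F(x,x)=0$. We call $\sum_{K\in\mathcal R}\chi(K)$ the *score* of $\mathcal R$. A *burst* launched at $x$ reads $x+1,x+2,\ldots$, and stops after the first $y$ for which $F(x,y)<0$. Bursts may overlap.

Our forecasts are built on tiles called *windows*. The forecast on a window $K$ is a polynomial fitted on $K^-$, the immediately preceding interval of the same length, and is therefore available in time. To *shrink* a polynomial on a set is to multiply it by the largest factor in $[0,1]$ that makes its mean square there at most 1. Shrinking is projection onto a ball that contains the polynomial projection of $g$, so it cannot increase the distance to the latter. By (2.2) it also ensures that $f^2\le c_r$.

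### 2.3. Dual-rate estimator

Let $v\le n$ and $p$ be powers of two. The slow grid consists of the multiples of $n/v$, and is always read. Divide $(0,n]$ into $p$ blocks of $k=n/p$ points. Let $d$ be the largest power of two not exceeding $v^{1/(2s+1)}/p$, and put

$$
b=k/d,\qquad b_0=rn/v,\qquad \ell=v/(pd),\qquad h=k/\ell=dn/v.
$$

Each block is treated separately, with the origin at its left end. Its windows are $(0,b_0],(b_0,2b_0],(2b_0,4b_0],\ldots,(b/2,b]$, followed by consecutive intervals of length $b$. On the first window put $f=0$. On any other window $K$, let $f$ be the least-squares polynomial for the slow-grid data in $K^-$, shrunk on those points.

At each time, launch a burst independently with probability $L/h$. Let $A$ be a large integer. A burst is ended, and counted as a *hit*, as soon as it has read $\ell+1$ points or attains $F\ge A^2h$. All bursts end with the block. At the $AL$th hit we *switch*, reading every remaining point of the block.

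The estimator $\hat g^*$ equals the forecast up to the switch, if there is one, and the pruned estimator after it. We extend $\hat g^*$ to continuous time by polynomial interpolation on consecutive groups of $r$ points.

### 2.4. Multi-rate estimators

Let $B$ be the least power of two with $B\ge L$. Let $\lambda\in(0,1/B]$ be the price of one observation, and put $\mu=n\lambda$. Let $k_0$ be the least power of two with $k_0\ge2rB\max(\mu,\mu^{-1})$.

The sampler works in *episodes*, each with the origin at its starting time. Stage 0 of an episode is $(0,k_0]$. For $j\ge1$, stage $j$ is $(k_j,2k_j]$, where $k_j=2^{j-1}k_0$. For $j\ge0$ put

$$
\pi_j=\{B/(\mu k_j)\}^{1/2},\qquad m_j=\pi_jk_j,\qquad h_j=B/\pi_j=\mu m_j=(\mu Bk_j)^{1/2}.
$$

Then $\pi_j\le1$ and $m_j,h_j\ge B$. Each point of stage $j$ is independently *surveyed*, and so read, with probability $\pi_j$. Thus the sampling rate decays as the inverse square root of the age of the episode. Let $\tilde Y_i$ equal $Y_i$ divided by its survey probability if $i$ is surveyed, and zero otherwise.

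In stage 0, if $\mu\le1$, we read every point and use the pruned estimator. If $\mu>1$, the estimate there is zero.

Stage $j\ge1$ is divided into $2B$ equal windows. On a window $K$ the forecast, which is also the estimate, is the polynomial $P_{K^-}\tilde Y$ shrunk on $K^-$. Bursts are launched independently with probability $a^2/h_j$ at each time, and end with the stage. Here $a>0$ is a small constant. An *alarm* occurs as soon as a burst attains $F\ge h_j/a^2$, or the bursts of the stage have together read at least $m_j$ points. An alarm cancels all bursts and starts a new episode. Sampling ends at time $n$, and the resulting estimator is $\hat g_\lambda$.

For a fixed budget $N\le n$, make three independent runs of this scheme for each power of two $\lambda\in[n^{-2},1/B]$. All runs proceed simultaneously, and there are at most $9L$ of them. Charge a run one unit for each point it reads, and $m_j$ units on entering a stage $j$. Abandon it when its charge would exceed $N/(9L)$. Let $\tilde g_N$ be the estimate from the first surviving run at the lowest surviving price, or zero if none survives. This scheme is one-pass and reads at most $N$ points.

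## 3. Theoretical Properties

### 3.1. Main results, and discussion

For the dual-rate estimator, assume that

$$
v^{1/(2s+1)}/(p\log^2n)\to\infty. \tag{3.1}
$$

The choices of $v$ and $p$ in HKP satisfy this condition. Call a block *regular* if $g$ is $s$-regular on it, and let $\rho=\rho(g)$ be the proportion of regular blocks.

**Theorem 1.** *Let $0<t<s\le r$, assume (2.1) and (3.1), and take $A$ sufficiently large, depending on $r,s,\gamma$. Then, as $n\to\infty$, uniformly in signals that are $t$-regular on every block,*

$$
\int_0^1E(\hat g^*-g)^2=O\big\{v^{-2s/(2s+1)}+(1-\rho)\,n^{-2t/(2t+1)}\big\}, \tag{3.2}
$$

$$
E\hat N\le\{1+o(1)\}\rho v+(1-\rho)n, \tag{3.3}
$$

*and with probability $1-O(n^{-1})$ no regular block is switched.*

The rule does not use $t$ or $\rho$. The first term of (3.2) carries no factor $\rho$. Nevertheless, the bound has the order of $\rho v^{-2s/(2s+1)}+(1-\rho)n^{-2t/(2t+1)}$ when $\rho$ is bounded away from zero, and also when $v^{-2s/(2s+1)}=O(n^{-2t/(2t+1)})$. These are the cases emphasised by HKP.

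HKP define their proportions by the absence of wavelet coefficients above a switching threshold, and with that definition their bound fails. To see this, take order $v^{1/(2t+1)}$ wavelets of width of order $v^{-1/(2t+1)}$, all at one level and supported in $[0,1]$. Let $g$ be their sum multiplied by $\beta=cv^{-1/2}$. Then $g$ lies in a fixed ball of $\Lambda^t$. By their condition (3.5), both of their proportions equal 1, so by their (3.10) the slow estimator is used everywhere with probability tending to one. For large $n$, each of its hard-thresholded coefficients is zero or exceeds $2\beta$ in modulus. Bessel's inequality then gives an integrated squared error of order at least $v^{-2t/(2t+1)}$, contrary to their (3.9).

We turn to arbitrary signals. A *plan* $\Pi$ consists of a partition $\mathcal P$ of $(0,n]$ into intervals, not necessarily tiles, and rates $0<v_I\le n$ for $I\in\mathcal P$. Its cost is $N(\Pi)=\sum_Iv_I|I|/n$. Let $\omega(I)$ be the maximum of $\sum_K\|g-P_Kg\|_K^2$ over families of disjoint intervals $K\subseteq I$ with $|K|\le|I|/B$. This is a squared modulus of smoothness, in Brudnyi's local approximation form. Define

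$$
R(g,\Pi)=\sum_{I\in\mathcal P}\Big\{\frac{\omega(I)}n+\frac B{v_I}\Big\},\qquad
R_0(g,\Pi)=\sum_{I\in\mathcal P}\Big\{\frac{\|g-P_Ig\|_I^2}n+\frac1{v_I}\Big\}.
$$

These are the usual sums of squared bias and variance, for smoothing with bandwidth $|I|/B$ and for fitting one polynomial on $I$, respectively. Clearly $R\le BR_0$. Write $R(g,N)$ and $R_0(g,N)$ for the infima over plans of cost at most $N$.

**Theorem 2.** *Assume (2.1). There are $a,C>0$, depending only on $r$, such that for all $n$, all $g$ and all $\lambda\in(0,1/B]$,*

$$
n^{-1}E\|\hat g_\lambda-g\|^2+\lambda E\hat N\le C\inf_\Pi\{R(g,\Pi)+\lambda N(\Pi)\}. \tag{3.4}
$$

For example, suppose $g$ is $s_I$-regular on each interval $I$ of a partition, where $0<t\le s_I\le r$. Put $w_I=\min\{n,\lambda^{-(2s_I+1)/(4s_I+1)}\}$, and assume that $|I|\ge Bnw_I^{-1/(2s_I+1)}$. Cut each $I$ into intervals with lengths of the order of this lower bound, and give them the rate $w_I$. Since $\lambda w_I\le w_I^{-2s_I/(2s_I+1)}$, the left side of (3.4) is

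$$
O\Big(\sum_I\frac{|I|}n\,w_I^{-2s_I/(2s_I+1)}\Big). \tag{3.5}
$$

Neither the regularities, nor their number, nor the times at which they change need be known. We show in Section 3.3 that, for normal errors, the orders in (3.2) and (3.5) are optimal even among schemes that may go back in time.

A fixed budget is harder to use, because the sampler cannot know how much to keep for later.

**Theorem 3.** *(i) Assume (2.1), and take $a$ as in Theorem 2. With constants depending only on $r$, for all $0<N\le n$ and all $g$,*

$$
n^{-1}E\|\tilde g_N-g\|^2\le CR(g,N/L)\le C'L^2R_0(g,N).
$$

*(ii) Let the errors be standard normal, and let $N\asymp n^\xi$ with $0<\xi<1$. There is $c>0$ such that, for large $n$, every one-pass scheme reading at most $N$ points has risk at least $cL^2R_0(g,N)$ for some $g$ with $|g|\le1$.*

### 3.2. Index of local complexity

For an interval $J$ and a given origin, put

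$$
D_J=\min_{\mathcal Q}\{\|g-P_{\mathcal Q}g\|_J^2+|\mathcal Q|\},
$$

the minimum being over tilings of $J$. Let $\mathcal G$ be the event that, for every origin and every tiling $\mathcal R$ of every interval,

$$
\|P_{\mathcal R}\epsilon\|^2\le\tfrac14\kappa(|\mathcal R|+L). \tag{3.6}
$$

**Lemma 1.** *Under (2.1), $P(\mathcal G)\ge1-n^{-2}$. On $\mathcal G$, the pruned estimator on any interval $J$ has squared error at most $C(D_J+L)$, where $C$ depends only on $r$.*

To prove this, let $P$ be an orthogonal projection and $\zeta$ an independent standard normal vector. Then

$$
Ee^{\|P\epsilon\|^2/4}=Ee^{\langle P\zeta,\epsilon\rangle/\sqrt2}\le Ee^{\|P\zeta\|^2/4}=2^{\operatorname{rank}(P)/2}. \tag{3.7}
$$

A tiling with $k$ tiles extends to a tiling of $(0,n]$ with at most $k+2L$ tiles. Counting origins, endpoints and binary trees, there are therefore at most $n^34^{k+2L}$ such tilings. Each violates (3.6) with probability at most $2^{rk/2}e^{-(r+9)(k+L)}$. Summing over $k$ gives the first assertion.

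Let $\hat g=P_{\mathcal R}Y$ be the pruned estimator, let $\mathcal Q$ attain $D_J$, and put $q=P_{\mathcal Q}g$. By the definition of $\mathcal R$,

$$
\|\hat g-g\|^2\le\|q-g\|^2+2\langle\epsilon,\hat g-q\rangle+\kappa(|\mathcal Q|-|\mathcal R|).
$$

Applying (3.6) to the common refinement of the two tilings gives

$$
2\langle\epsilon,\hat g-q\rangle\le\tfrac14\|\hat g-q\|^2+\kappa(|\mathcal R|+|\mathcal Q|+L).
$$

Hence $\|\hat g-g\|^2\le3\|q-g\|^2+4\kappa|\mathcal Q|+2\kappa L$, as required.

### 3.3. Local performance of bursts, and limits to performance

The next result says that few launch times produce long bursts if the forecast is good, and that many expose the forecast if it is bad. It is deterministic on $\mathcal G$, so the forecast may depend on the data in any way.

**Proposition 1.** *Suppose $\mathcal G$ holds. Let $f$ be a forecast with $d$ pieces on $J=(x_0,y_0]$, and put $X=\|g-f\|_J^2$. For $x_0\le x<y_0$, let $\tau_x$ be the number of points of $J$ read by a burst launched at $x$. The following hold with constants $C,C_*$ depending only on $r$.*

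*(a) $F(x,y)\le2X+2\kappa L$ whenever $x_0\le x\le y\le y_0$.*

*(b) For every power of two $\ell$ and every $m\ge1$,*

$$
\#\{x:\tau_x>\ell\}\le C(|J|/\ell+L+X),\qquad
\sum_x\min(\tau_x,m)\le C\{|J|L+m(L+X)\}.
$$

*(c) If $\theta\ge1$ and $X\ge C_*(D_J+d+L+\theta)$, then at least $\theta$ launch times $x$ satisfy both $F(x,y)\ge0$ for all $y\in[x,y_0]$ and $F(x,y_0)\ge\theta$.*

The lower bounds below are standard applications of the methods of Assouad and Ingster; compare Castro, Willett and Nowak (2005) and Ingster and Suslina (2003).

**Proposition 2.** *Let the errors be standard normal, let $0<t\le r$, and let $n$ be large. The following hold for all schemes, one-pass or not, under grid or integrated squared error, with $c>0$ depending on $r,t,\gamma$.*

*(a) Take disjoint intervals $I$, with $s_I\in[t,r]$, $w_I\le n$ and $|I|\ge nw_I^{-1/(2s_I+1)}$. There is a prior on signals bounded by 1, $s_I$-regular on each $I$ and zero elsewhere, with the following property. If a scheme reads on average at most $2w_I|I|/n$ points of $I$, then its Bayes risk on $I$ is at least $c(|I|/n)w_I^{-2s_I/(2s_I+1)}$.*

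*(b) Let $t>1/2$ and let $v$ be large. Suppose that, when $g=0$, a scheme reads only slow-grid points with probability at least $1/2$. Then its maximal risk over $t$-regular signals bounded by 1 is at least $cv^{-4t/(4t+1)}$.*

Consider schemes with $E\hat N\le2v$ whenever all blocks are regular. Apply (a) first to the whole interval with $(s_I,w_I)=(s,v)$, and then to $(1-\rho)p$ consecutive blocks with $(s_I,w_I)=(t,n)$. This shows that (3.2) is the minimax order, among such schemes, over the signals of Theorem 1 whose regular proportion is at least $\rho$.

For (3.5), either the hypothesis of (a) holds on $I$, or $w_I<n$ and the expected price paid on $I$ exceeds the corresponding term of (3.5). So that order is also minimax.

Finally, let $t>1/2$, $s>2t$ and $v\asymp n^\xi$ with $0<\xi<(4t+1)/(4t+2)$. Then the bound in (b) is of larger order than (3.2). In this range, no choice of thresholds can repair a rule that normally stays on the slow grid.

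## 4. Proofs of Propositions and Theorems

### 4.1. Proof of Proposition 1

By (2.3) and (3.6), any tiling $\mathcal R$ of a subinterval of $J$ has

$$
\sum_{K\in\mathcal R}\chi(K)\le2X+\tfrac32\kappa L-\tfrac12\kappa|\mathcal R|. \tag{4.1}
$$

This proves (a). We also have

$$
F(z,y)\ge0\quad\text{if }(z,z']\text{ is a tile and }z\le y<z'. \tag{4.2}
$$

Indeed, the binary expansion of $y-z$, taken in decreasing order, tiles $(z,y]$ without carries.

For (b), call $x$ *long* if $\tau_x>\ell$. In that case $F(x,y)\ge0$ for $x\le y\le x+\ell$. Take a tiling $\mathcal T$ of $J$ by at most $|J|/\ell+2L$ tiles of length at most $\ell$.

Suppose $T=(z,z']\in\mathcal T$ has long times $x_1<\cdots<x_u$ in $[z,z')$, where $u\ge1$. Replace $T$ by maximising tilings of $(z,x_1],(x_1,x_2],\ldots,(x_u,z']$. All these have nonnegative score, the first by (4.2). Leave the other tiles of $\mathcal T$ unchanged. The resulting tiling $\mathcal R$ has score at least

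$$
-\kappa\sum_{T\in\mathcal T}\nu(T)\ge-\kappa(|\mathcal T|+L).
$$

By (4.1), $|\mathcal R|\le2|\mathcal T|+5L+4X/\kappa$. Every long time is the left end of a tile of $\mathcal R$, which gives the first inequality in (b). The second follows because $\min(\tau_x,m)$ is at most one plus the sum of the powers of two strictly below it.

For (c), let $\mathcal Q$ be the common refinement of a tiling attaining $D_J$ and the tiling of $f$. Put $e=P_{\mathcal Q}g-f$. Then

$$
|\mathcal Q|\le D_J+d,\qquad \|g-P_{\mathcal Q}g\|^2\le D_J,\qquad \|e\|^2\ge X-D_J,\qquad e^2\le4c_r\le\Gamma.
$$

Divide each $Q\in\mathcal Q$ into $u_Q$ equal tiles, where $u_Q$ is the least power of two with $|Q|\max_Qe^2\le\Gamma u_Q$. This is possible because $u_Q\le|Q|$. By (2.2), the resulting tiling $\mathcal R$ satisfies

$$
|\mathcal R|\le|\mathcal Q|+2c_r\|e\|^2/\Gamma.
$$

Each $K\in\mathcal R$ has $\|e\|_K^2\le\Gamma$, and therefore

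$$
\min\{\|P_K(Y-f)\|^2,\Gamma\}\ge\tfrac12\|e\|_K^2-\|P_K(g-P_{\mathcal Q}g+\epsilon)\|^2.
$$

By (2.3), (3.6) and the choice of $\Gamma$, the score $V$ of $\mathcal R$ satisfies

$$
V\ge\tfrac12\|e\|^2-2D_J-\tfrac32\kappa(|\mathcal R|+L)\ge\tfrac14X-C(D_J+d+L).
$$

For large $C_*$, this gives $V\ge(\Gamma+1)\theta$.

Let $0=V_0,V_1,\ldots,V_{|\mathcal R|}=V$ be the partial scores from left to right. Their increments are at most $\Gamma$. For each integer $0\le i\le\theta$, let $j(i)$ be the last index with $V_{j(i)}\le i\Gamma$. Then $V-V_{j(i)}\ge\theta$, and all later partial scores exceed $V_{j(i)}$. Moreover $V_{j(i)}>(i-1)\Gamma$, so these indices are distinct.

Let $x$ be the breakpoint of $\mathcal R$ with index $j(i)$. We have shown that $F(x,y_0)\ge\theta$, and that $F(x,y)\ge0$ at every later breakpoint $y$. By (4.2) and concatenation of tilings, $F(x,y)\ge0$ between breakpoints too. This proves (c).

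### 4.2. Proof of Proposition 2

Fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $|\varphi|\le1$. On adjacent time intervals of duration $b$, place rescaled copies of $\pm\eta b^s\varphi$ with independent uniform signs. For small $\eta$ the sum is $s$-regular: use Taylor's formula on intervals shorter than $b$, and the zero polynomial on longer ones. In both applications below $nb\to\infty$, so the squared norm of a bump is of order $b^{2s+1}$ under either loss.

For (a), do this on each $I$ with $s=s_I$ and $\frac12\le b\,w_I^{1/(2s+1)}\le1$. At least half of the bumps in $I$ are read on average at most $4w_Ib$ times. For such a bump, consider the two laws of the data given its sign. By convexity and the chain rule, their two Kullback–Leibler divergences sum to at most $2\eta^2b^{2s}\cdot8w_Ib\le16\eta^2$. For small $\eta$ their total variation distance is at most $1/2$, and the bump contributes at least $cb^{2s+1}$ to the Bayes risk. Summing gives (a).

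For (b), fill $[0,1]$ with bumps, taking $s=t$ and $b\asymp v^{-2/(4t+1)}$, with $1/b$ a power of two. For the slow-grid data, the second moment of the likelihood ratio against $g=0$ is at most

$$
\{\cosh(\eta^2vb^{2t+1})\}^{1/b}\le e^{C\eta^4}.
$$

So the total variation distance is at most $1/8$ for small $\eta$. All signals in the prior have the same norm. Split the event that the scheme stays on the slow grid according to whether the norm of its estimate exceeds half of that norm. One part has probability at least $1/4$ when $g=0$, and hence at least $1/8$ under the prior. On that part, the loss is at least $cb^{2t}$ either for $g=0$ or for every signal in the prior.

### 4.3. Proof of Theorem 1

Note that $\ell\asymp v^{2s/(2s+1)}$, $h\ge d$ and $L^2/d\to0$. The forecast is determined on the whole block by the slow-grid data, whether or not a switch occurs. On any subinterval it has at most $d+3L$ pieces.

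Consider a regular block and a window $K$ other than the first. Some polynomial $q$ is within $C\ell^{-1/2}$ of $g$ on $K^-\cup K$. Let $P^{\mathrm S}_K$ be the polynomial projection on the slow-grid points of $K^-$, of which there are at most $\ell$. The sum of squares of $f-q$ over these points is at most $C(1+\|P^{\mathrm S}_K\epsilon\|^2)$. Applying (2.2) on the slow grid,

$$
\|g-f\|_K^2\le C(n/v)(1+\|P^{\mathrm S}_K\epsilon\|^2).
$$

The first window contributes at most $rn/v$.

Apply (3.7) once to the windows of length $b$, whose sets $K^-$ are disjoint, and separately to each of the at most $L$ shorter windows. With probability at least $1-n^{-2}$, we obtain $\sum_K\|P^{\mathrm S}_K\epsilon\|^2\le C(d+L^2)$. The forecast error on the whole block is then

$$
X\le C_1h. \tag{4.3}
$$

Condition on data satisfying $\mathcal G$ and (4.3). For large $A$, Proposition 1(a) shows that no burst attains $F\ge A^2h$. By Proposition 1(b), at most $C_2h$ launch times can produce a hit, where $C_2$ does not depend on $A$. The number of these at which a burst is launched is binomial with mean at most $C_2L$. So the probability of a switch is at most

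$$
\exp\{(e-1)C_2L-AL\}\le n^{-2}.
$$

The expected number of points read by bursts is at most

$$
C(L/h)(kL+\ell h)\le CL^2\ell=o(v/p).
$$

The exceptional events add at most $3kn^{-2}$ to the expected number of points read in the block. Any other block costs at most $k$. This proves (3.3) and the assertion about switching.

Now consider a block that is not regular. Tiles of length of order $n^{2t/(2t+1)}$ show that each subinterval $J$ has

$$
D_J\le C(kn^{-2t/(2t+1)}+L). \tag{4.4}
$$

Condition on data in $\mathcal G$. Let $J$ be the shortest initial segment of the block, if any, with

$$
\|g-f\|_J^2\ge C_*(D_J+d+4L+A^2h).
$$

By Proposition 1(c), at least $A^2h$ launch times would produce a hit by the end of $J$. The probability that no switch has occurred by then is at most

$$
\exp\{AL-(1-e^{-1})A^2L\}\le n^{-2}.
$$

Outside this event, the minimality of $J$, the boundedness of $g-f$ and (4.4) show that the squared error incurred while using the forecast is at most $C(h+kn^{-2t/(2t+1)})$. The same holds if $J$ does not exist. By Lemma 1, this bound also covers the rest of the block.

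Adding over blocks, with probability $1-O(n^{-1})$,

$$
n^{-1}\|\hat g^*-g\|^2\le C\{\ell^{-1}+(1-\rho)n^{-2t/(2t+1)}\}.
$$

The left side never exceeds 4, so the bound holds in expectation as well. Finally, apply (2.2) on each interpolation group to the difference between $\hat g^*$ and a polynomial approximating $g$. This gives

$$
\int_0^1(\hat g^*-g)^2\le C\{n^{-1}\|\hat g^*-g\|^2+n^{-2s}+(1-\rho)n^{-2t}\},
$$

and (3.2) follows.

### 4.4. Proof of Theorem 2

Condition on data in $\mathcal G$, so that expectations refer only to the randomisation. Give each episode its own independent survey and launch indicators for all remaining times. The forecast is then defined on the whole of a stage, even if an alarm cuts the stage short. Stages are truncated at time $n$. The *past* of a stage comprises the indicators of all earlier episodes and stages, and it determines whether the stage is entered.

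Fix a plan $\Pi$ with partition $\mathcal P$, and put

$$
\Omega=\sum_I\omega(I)+B|\mathcal P|,\qquad W=\sum_I(\mu B|I|)^{1/2}.
$$

Since $v_I\le n$, and by the Cauchy–Schwarz inequality,

$$
\Omega\le nR(g,\Pi),\qquad W\le n\{\lambda R(g,\Pi)N(\Pi)\}^{1/2}. \tag{4.5}
$$

Let $H$ be the sum of the values $h=h_j$ over all stages entered, in all episodes. We bound the cost and the error in terms of $H$, and then bound $EH$.

*Cost.* Given its past, a stage reads on average at most $m_j$ survey points, and at most $m_j+1$ points in bursts. If $\mu\le1$, stage 0 reads at most $k_0\le Cm_0$ points. Therefore

$$
\mu E\hat N\le CEH. \tag{4.6}
$$

*Error.* For disjoint intervals $J_1,\ldots,J_u$, with arbitrary origins,

$$
\sum_iD_{J_i}\le C(\Omega+uL). \tag{4.7}
$$

Indeed, at most $u+|\mathcal P|$ of the intersections $J_i\cap I$ are nonempty. Each can be tiled by at most $2B|J_i\cap I|/|I|+2L$ tiles of length at most $\max(1,|I|/B)$. The approximation errors on these tiles sum to at most $\sum_I\omega(I)$.

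In a stage $j\ge1$, condition on the past and on the survey indicators. The forecast is now fixed, and has at most $4B$ pieces on any subinterval. Divide the stage from left to right into *stretches*, each being the shortest next interval $J$ with

$$
\|g-f\|_J^2\ge C_*(D_J+4B+L+h/a^2). \tag{4.8}
$$

The last stretch may be incomplete. By Proposition 1(c), a complete stretch has at least $h/a^2$ launch times, any of which would force an alarm by its end. The probability that none is used is at most $e^{-1}$, independently for different stretches. So the number $S$ of stretches entered satisfies

$$
E(S\mid\text{past})\le2. \tag{4.9}
$$

Take the part of a stretch that belongs to the episode, and remove its last point. The remaining interval $J$ violates (4.8), so the squared error on that part is at most $C(D_J+h)$.

For stage 0 put $S=1$. The same error bound holds there, by Lemma 1 if $\mu\le1$, and because $k_0\le Ch_0$ if $\mu>1$. All the intervals $J$ concerned are disjoint, and $L\le h$. Hence (4.7) gives

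$$
\|\hat g_\lambda-g\|^2\le C\Big(\Omega+\sum_{\text{stages entered}}hS\Big). \tag{4.10}
$$

*Bound for $EH$.* The constants in this step do not depend on $a$. The contribution of an episode to $H$ is at most five times the value of $h$ in its last stage. Call an episode *interior* if it ends in an alarm and lies within one interval of $\mathcal P$.

An episode $\mathcal E$ that passes stage 0 has last value

$$
h\le(\mu B|\mathcal E|)^{1/2}\le\sum_I(\mu B|\mathcal E\cap I|)^{1/2}.
$$

Each $I$ meets at most two episodes that are not contained in it. Only the final episode can end without an alarm or in stage 0. Since $\mu B\le n$, we have $h_0\le C\max(B,\mu B)\le C(\Omega+W)$. So the episodes that are not interior contribute at most $C(\Omega+W)$ to $H$.

In the last stage of an interior episode, let $X^\circ$ be the squared forecast error up to the alarm. Either $h\le aX^\circ$, or the alarm occurs within the longest initial segment $J$ of the stage on which $\|g-f\|_J^2\le h/a$.

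For any stage $j\ge1$, we bound the probability of an alarm within this segment, given the past and the survey indicators. For small $a$, Proposition 1(a) gives $F<h/a^2$ there. The alarm must therefore come from the number of points read by bursts. By Proposition 1(b) and Markov's inequality, its probability is at most

$$
\frac{Ca^2}{hm_j}\{k_jL+m_j(L+h/a)\}\le Ca,
$$

since $k_jL/m_j\le h$. Consequently

$$
EH\le C(\Omega+W)+CaEH+5aE\sum_{\text{interior}}X^\circ. \tag{4.11}
$$

Consider an interior episode inside $I$, with last stage $j$, and a window $K$ of that stage which the episode meets. Let $K'$ be the union of $K^-$ and the part of $K$ in the episode. Then $K'$ lies in the episode, and $|K'|\le k_j/B\le|I|/B$. Applying (2.2) on $K^-$ to the difference between the forecasting polynomial and $P_{K'}g$ gives

$$
\|g-f\|^2_{K\cap K'}\le C\{\|g-P_{K'}g\|_{K'}^2+\|P_{K^-}(\tilde Y-g)\|^2\}.
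$$

Alternate intervals $K'$ are disjoint, as are those from different episodes. So the first terms in braces sum to at most $2\Omega$.

For any stage $j\ge1$, let $U$ be the sum of the second terms over all its windows. By (2.2), the diagonal entries of $P_{K^-}$ are at most $c_r/|K^-|$. Averaging over the survey indicators of stages $j-1$ and $j$,

$$
EU\le\sum_K\Big\{\|P_{K^-}\epsilon\|^2+\frac{c_r\|Y\|^2_{K^-}}{\pi_j|K^-|}\Big\}\le C(B+B/\pi_j)\le Ch_{j-1}.
$$

Here (3.6) has been applied both to the tiles $K^-$ and to single points. Those indicators are independent of the past of stage $j-1$, and stage $j$ can be entered only if stage $j-1$ is. Hence the expected sum of $U$ over stages entered is at most $CEH$.

Substituting in (4.11) gives $EH\le C(\Omega+W)+CaEH$. As $H$ is bounded, a small choice of $a$ yields

$$
EH\le C(\Omega+W). \tag{4.12}
$$

Combining (4.5), (4.6), (4.9), (4.10) and (4.12) proves (3.4) conditionally on data in $\mathcal G$. The complement of $\mathcal G$ adds at most $n^{-2}(4+\lambda n)\le5R(g,\Pi)$.

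### 4.5. Proof of Theorem 3(i)

Put $N'=N/(9L)$, $R=R(g,N')$ and $\lambda_*=R/N'$. The Cauchy–Schwarz inequality gives $R\ge B/N'$, so $\lambda_*\ge n^{-2}$. If $N'<B$ then $R>1$ and the risk is at most $4R$. Assume therefore that $N'\ge B$. Choose a plan of cost at most $N'$ with $R(g,\Pi)\le2R$, and condition on data in $\mathcal G$. The runs are then independent.

By (4.5), (4.6) and (4.12), a run at price $\lambda$, if never abandoned, has expected charge at most

$$
CN'\{\lambda_*/\lambda+(\lambda_*/\lambda)^{1/2}\}.
$$

It is therefore abandoned with probability at most $C(\lambda_*/\lambda)^{1/2}$.

The stages that it enters before abandonment have $\sum h\le\mu N'$. By (4.9), the expectation of $\sum hS$ on the event that it survives is at most $2\mu N'=2nR\lambda/\lambda_*$.

A run with $\lambda>\lambda_*$ is selected only if the three runs at price $\lambda/2$ are all abandoned, an event independent of that run. The probability that no run survives is at most $\min\{1,C(B\lambda_*)^{3/2}\}\le CB\lambda_*\le CR$. By (4.10), the conditional risk is at most

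$$
CR+CR\sum_\lambda\frac\lambda{\lambda_*}\min\{1,(\lambda_*/\lambda)^{3/2}\}\le CR,
$$

since the prices form a geometric sequence. The complement of $\mathcal G$ adds at most $4n^{-2}$.

Dividing all rates by $x\ge1$ shows that $R(g,N/x)\le xR(g,N)$. Together with $R(g,N)\le BR_0(g,N)$, this gives both inequalities.

### 4.6. Proof of Theorem 3(ii)

Choose a power of two $M\asymp L$ with $M^316^M\le N$ and $M2^MN\le n$. Divide $(0,1]$ into $M$ equal *periods*. Divide period $i$ into $M4^i$ equal *cells*, and each cell into $4^M$ equal *slots*. Every slot contains a whole, positive number of grid points. Put $\eta=1/256$ and $\bar N_i=N/(M^24^i)$.

On each cell of period $i$, generate the signal independently as follows. With probability $1/2$ it is zero. Otherwise choose $l$ uniformly from $\{1,\ldots,M\}$, divide the slots into consecutive groups of $2^l$, and choose one group $G$ uniformly. The signal is zero off $G$. On the slots of $G$ it equals $\pm\alpha_l$, with independent uniform signs, where

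$$
\alpha_l^2=\eta M4^M2^{-l}/\bar N_i\le1.
$$

Its mean square over the cell is then $\eta M/\bar N_i$. Let $\mathcal L_i$ be the prior that uses this construction in periods $1,\ldots,i$ and is zero afterwards.

*The ideal risk.* Partition each nonzero cell into the slots of $G$ and at most two other intervals. Leave the zero cells, and the time after period $i$, undivided. Since $|G|\le2^M$, a cell of duration $w$ contributes at most $3w^{1/2}$ to $\sum_I(|I|/n)^{1/2}$. The whole sum is thus at most $7\cdot2^i$.

The rates $v_I=N(|I|/n)^{-1/2}/(7\cdot2^i)$ are at most $M2^MN\le n$, and their cost is at most $N$. There is no approximation error. So every signal generated by $\mathcal L_i$ has

$$
R_0(g,N)\le49\cdot4^i/N. \tag{4.13}
$$

*A period with few observations.* Because the scheme is one-pass, the expected number of points it reads in period $i$ is the same under $\mathcal L_i$ as under $\mathcal L_M$. For some $i$ this number is therefore at most $N/M$. Fix this $i$, write $\bar N=\bar N_i$, and work under $\mathcal L_i$.

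For at least half of the cells in period $i$, the expected number of points read in the cell, given that its signal is zero, is at most $4\bar N$. Fix such a cell. Let $P_0$ be the law given that its signal is zero, and $P_G$ the law given $l$ and $G$. The signals and errors in the other cells are treated as auxiliary randomisation.

Let $N_z$ be the number of points read in slot $z$, and put

$$
q_G=\sum_{z\in G}E_0\min\{1,\alpha_l^4N_z^2\}.
$$

The $\alpha_l^{-2}$ form a geometric sequence with ratio 2. Hence the average of $q_G$ over $l$ and $G$ is

$$
\frac\eta{\bar N}\sum_zE_0\sum_{l=1}^M\min\{\alpha_l^{-2},\alpha_l^2N_z^2\}
\le\frac{4\eta}{\bar N}\sum_zE_0N_z\le16\eta. \tag{4.14}
$$

*Testing within the cell.* Given $l$ and $G$, halt the scheme just before any reading that would make $\alpha_l^2N_z>1$ for some $z\in G$. Under $P_0$ this happens with probability at most $q_G$. For the halted scheme, let $N'_z$ and $T_z$ be the number and the sum of the observations in slot $z$. The likelihood ratio of $P_G$ to $P_0$ is

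$$
\prod_{z\in G}\cosh(\alpha_lT_z)\,e^{-\alpha_l^2N'_z/2}.
$$

Under $P_0$, the running values of $T_z^2-N'_z$ and $T_z^4-6N'_zT_z^2+3N_z'^2$ are martingales. Optional stopping gives $E_0T_z^2=E_0N'_z$ and, with the Cauchy–Schwarz inequality, $E_0T_z^4\le36E_0N_z'^2$. Since $\log\cosh x\ge x^2/2-x^4/12$, the halted laws satisfy

$$
\mathrm{KL}(P_0\,\|\,P_G)\le3\alpha_l^4\sum_{z\in G}E_0N_z'^2\le3q_G.
$$

Let $\mathcal A$ be the event that the mean square of the original scheme's estimate over the cell is at most $\eta M/(4\bar N)$. Apply Pinsker's inequality to the event that $\mathcal A$ occurs without a halt. This gives

$$
P_G(\mathcal A)\ge P_0(\mathcal A)-q_G-(3q_G/2)^{1/2}.
$$

By (4.14) and Jensen's inequality, the average of $P_G(\mathcal A)$ is at least $P_0(\mathcal A)-1/2$.

The cell has duration $\bar N/N$. It therefore contributes at least $\eta M/(4N)$ to the loss on the complement of $\mathcal A$ under $P_0$, and on $\mathcal A$ under $P_G$. Its Bayes risk is thus at least $\eta M/(16N)$. There are at least $M4^i/2$ such cells, so some signal generated by $\mathcal L_i$ has risk at least $\eta M^24^i/(32N)$. Comparison with (4.13) completes the proof.
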